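\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\Pool}{Pool}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sequential Optimal Unimodal Fitting Under Linear Losses by Pooling to Five Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gokcesu and Gokcesu showed that a rectangular function is an optimal unimodal fit under linear losses, and that it can be updated in logarithmic time per sample. We give a short, self-contained proof. It rests on one observation: any run of consecutive samples can be pooled into at most five samples without changing the optimum, whatever lies outside the run. Since the summary of a run is again a list of samples, no merging formulas are needed. The bound is deterministic and holds in the worst case, for any arrival order and with tied scores.
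\end{abstract}

\section{Introduction}

A learning model often returns a score where the application needs an estimate or a decision, so a mapping from scores to targets has to be fitted afterwards. Classifier calibration is the familiar example. There, the mapping may be a sigmoid \cite{platt} or an arbitrary monotone function \cite{zadrozny}, which is usually computed by pooling adjacent samples \cite{ayer}.

For linear losses, Gokcesu and Gokcesu studied monotone mappings in \cite{gg21} and unimodal mappings in \cite{gg23}. The result of \cite{gg23} has two parts: some optimal mapping is a rectangle (Theorem~1 there), and its thresholds can be maintained in $O(\log N)$ time per sample (Theorem~2 there). The first part is obtained by repeatedly grouping samples. The second uses a hierarchy of sets, each of which carries its best unimodal, nondecreasing and nonincreasing fits. The updates of the last two are imported from \cite{gg21}.

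The simplest earlier route that we know combines two standard tools. The first is the decomposition of a function into level sets \cite[Thm.~1.13]{lieb}, which is well established in shape-constrained regression \cite{jordan}. It reduces the fit to the maximum subarray problem \cite{bentley}, with signs reversed. The second is a dynamic tree for that problem \cite{dobkin,cortes}; see \cite[Lemma~3.2]{barbay} for insertions and \cite[Sec.~1.1]{fernandez} for a recent account. Every node stores a total, a best prefix, a best suffix and a best interval, together with their endpoints. Four recurrences compute them, and an induction verifies all four. A folklore variant encodes intervals as paths and packs the recurrences into a $3\times3$ matrix product over the $(\min,+)$ semiring.

In this work, we remove the recurrences. A node stores at most five samples and is solved as a small instance of the original problem. One exchange argument (Lemma~\ref{lem:pool}) shows that this loses nothing. The thresholds need no separate bookkeeping, because they are scores of the stored samples.

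The remaining ingredients are known, and we prove what we use. We keep the level-set argument for the first part and claim no improvement on it. For balance, we use insertion into a 2--3 tree \cite{ahu}. Storing a small substitute instance at each node of a tree is the idea behind sparsification \cite{eppstein} and merge-and-reduce coresets \cite{henzinger}. Our contribution is the exact five-sample substitute and the proof that it gives.

\section{Preliminaries}

\subsection{Problem Definition}

We observe samples $(x_n,z_n)$, $n=1,\ldots,N$, with scores $x_n\in[-\infty,\infty]$ and linear losses $z_n\in\mathbb{R}$. The scores may repeat and may arrive in any order. An arithmetic operation or a comparison takes unit time.

\begin{definition}\label{def:problem}
Fix reals $Q_0\le Q_1$. A mapping $C:[-\infty,\infty]\to[Q_0,Q_1]$ is unimodal if it is nondecreasing up to some point and nonincreasing from that point on. An optimal fit is a unimodal mapping that minimizes
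\begin{align*}
L(C)=\sum_{n=1}^N z_nC(x_n).
\end{align*}
\end{definition}

\begin{definition}\label{def:list}
A list $\B$ is a nonempty finite sequence of samples with strictly increasing scores. For a score $t$ of $\B$, let $S_\B(t)$ be the sum of the losses in $\B$ at scores up to and including $t$. A best pair of $\B$ is a pair of its scores $a\le b$ that minimizes $S_\B(b)-S_\B(a)$.
\end{definition}

Let $\A$ be the list obtained by sorting the observed samples, adding up the losses at equal scores, and putting a dummy sample $(x_0,0)$ in front. Here $x_0$ is a symbol that is smaller than every possible score.

\subsection{Optimality of Rectangles}

For scores $a\le b$ of $\A$, the rectangle $C_{a,b}$ equals $Q_1$ on $(a,b]$ and $Q_0$ elsewhere. It is unimodal, and with $T=\sum_n z_n$,
\begin{align}\label{eq:rect}
L(C_{a,b})=Q_0T+(Q_1-Q_0)\big(S_\A(b)-S_\A(a)\big).
\end{align}

\begin{theorem}\label{thm:rect}
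If $(a,b)$ is a best pair of $\A$, then $C_{a,b}$ is an optimal fit.
\end{theorem}
\begin{proof}
Let $C$ be unimodal. For each level $q$, the observed scores with $C(x)>q$ are consecutive. They are therefore the scores in $(a',b']$ for some scores $a'\le b'$ of $\A$, and their total loss is at least $S_\A(b)-S_\A(a)$. Hence
\begin{equation*}
L(C)=Q_0T+\int_{Q_0}^{Q_1}\sum_{n:\,C(x_n)>q}z_n\,dq\ \ge\ L(C_{a,b}).\qedhere
\end{equation*}
\end{proof}

In \cite{gg23}, the data are enclosed between two dummy samples of nonnegative loss, and the rectangle is required to avoid both. This form follows as well, since dropping such an end sample from a rectangle cannot increase $L$.

\section{Offline Algorithms and Pooling}

\subsection{Pooling a List}

\begin{definition}\label{def:pool}
Given a list $\R$, mark the following scores, breaking ties arbitrarily:
\begin{itemize}
\item the two scores of a best pair of $\R$,
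\item a maximizer and a minimizer of $S_\R$,
\item the last score.
\end{itemize}
Delete every unmarked sample and add its loss to the next marked sample. The resulting list, which has at most five samples, is $\Pool(\R)$.
\end{definition}

For example, let the scores $1,\ldots,8$ have the losses
\begin{align*}
-1,\ -3,\ 6,\ -1,\ -4,\ 3,\ 5,\ -1.
\end{align*}
The best pair is $(3,5)$, the maximizer is $7$ and the minimizer is $2$. The pooled list has the scores $2,3,5,7,8$ and the losses $-4,6,-5,8,-1$.

Although $\Pool(\R)$ is computed from $\R$ alone, it can stand in for $\R$ inside any longer list.

\begin{lemma}\label{lem:pool}
Let $\R$ be a run of consecutive samples in a list $\B$, and let $\B'$ be $\B$ with $\R$ replaced by $\Pool(\R)$. Then $S_{\B'}=S_\B$ at every score of $\B'$, and every best pair of $\B'$ is a best pair of $\B$.
\end{lemma}
\begin{proof}
A deleted loss moves to the first surviving score on its right, so the cumulative sums at the surviving scores do not change. It remains to show that some best pair of $\B$ survives.

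Take a best pair $(a,b)$ of $\B$. Scores outside $\R$ survive. If both $a$ and $b$ lie in $\R$, replace them by the marked best pair. If only $a$ does, replace it by the marked maximizer. If only $b$ does, replace it by the marked minimizer. We still have $a\le b$, because a score outside $\R$ lies on one side of all of $\R$. The difference $S_\B(b)-S_\B(a)$ has not increased, because $S_\B-S_\R$ is constant on $\R$.
\end{proof}

\subsection{Brute Force and Linear Time Approaches}

On a list of bounded length, trying all pairs finds a best pair, and hence computes $\Pool$, in $O(1)$ time. This is the only optimization routine that we need.

If the samples are already sorted, we can read $\A$ from left to right, append each sample to a working list, and pool that list after every step. By Lemma~\ref{lem:pool}, a best pair of the final list is a best pair of $\A$. This takes $O(N)$ time.

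\section{Online Linearithmic Time Algorithm}

For samples that arrive out of order, we arrange the pooling in an ordered tree with two properties:
\begin{itemize}
\item The leaves all have the same depth. From left to right, they hold the samples of $\A$, one each.
\item Every internal node has two or three children. It holds $\Pool$ of the concatenation of their lists.
\end{itemize}
Initially, the tree is one leaf holding the dummy sample. A new sample $(x,z)$ is processed as follows:
\begin{enumerate}
\item Descend from the root to a leaf. At each node, enter the first child whose last score is at least $x$, or the last child if there is no such child.
\item If the leaf has the score $x$, add $z$ to its loss. Otherwise, place a new leaf $(x,z)$ next to it as a sibling, in score order.
\item Walk back up the path. If the current node has four children, replace it by two adjacent nodes with two children each. Recompute the list of the node, or of both new nodes, from the children. If the top level ends up with two nodes, put a new root above them and compute its list.
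\item Output a best pair of the root's list.
\end{enumerate}

\begin{lemma}\label{lem:tree}
These steps preserve the two properties of the tree and take $O(\log N)$ time for the $N$th sample, $N\ge2$.
\end{lemma}
\begin{proof}
Pooling keeps the last score, so the last score of a node is the largest score in its subtree. Throughout the descent, the leaves to the left of the current subtree thus have scores below $x$, and those to its right have scores above $x$. After Step~2, the leaves therefore hold the new list $\A$ in order.

A node on the path gains at most one child, so the splits leave every internal node with two or three children. A split changes no depth, and a new root increases all depths by one. Every node whose subtree has changed is recomputed after its children. Hence both properties hold again.

There are at most $N+1$ leaves, so the height is at most $\log_2(N+1)$. Each level needs at most two calls of $\Pool$, on at most $15$ samples each. Step~4 takes $O(1)$ time.
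\end{proof}

\begin{theorem}\label{thm:online}
After each sample, the algorithm outputs a pair $(a,b)$ such that $C_{a,b}$ is an optimal fit for all samples so far. It uses $O(\log N)$ time per sample in the worst case and $O(N)$ memory.
\end{theorem}
\begin{proof}
Let $\A_k$ be the concatenation of the lists at height $k$. Then $\A_0=\A$, and $\A_{k+1}$ arises from $\A_k$ by pooling disjoint runs one after another. By Lemma~\ref{lem:pool}, a best pair of the root's list is a best pair of $\A$, and Theorem~\ref{thm:rect} applies. Lemma~\ref{lem:tree} gives the time bound. The tree has $O(N)$ nodes of constant size.
\end{proof}

The algorithm of \cite{gg23} also reports the total losses before, inside and after the rectangle. These are $S_\A(a)$, $S_\A(b)-S_\A(a)$ and $T-S_\A(b)$. Since pooling preserves the cumulative sums and the last score, all three can be read from the root, and \eqref{eq:rect} then gives the optimal loss.

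The time bound is optimal among deterministic algorithms that inspect scores only by comparisons and name the two samples of a best pair. Indeed, let $N-1$ distinct scores have positive losses, and let a new score $x$ arrive with a negative loss. The only best pair consists of the predecessor of $x$ in $\A$ and $x$ itself. There are $N$ possible predecessors, so $\Omega(\log N)$ comparisons are needed in the worst case.

\section{Conclusion}

We proved that an optimal unimodal fit under linear losses can be taken to be a rectangle and can be maintained in worst-case logarithmic time per sample. The scores that survive pooling are essentially the thresholds tracked in \cite{gg23,cortes,barbay}: the minimizer ends a best prefix and the maximizer precedes a best suffix. Storing them as samples turns merging into concatenation. At the cost of a larger constant in the running time, one exchange argument then replaces the four recurrences and their proofs.

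\end{document}
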